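# The state space of deferred acceptance: the maximum up to a polynomial factor, and the exact minimum for doubly prime instances

Claude

*Autonomous unpublished manuscript*

## Abstract

On a stable marriage instance with $n$ agents on each side and strict complete preferences, deferred acceptance ends in the same state under every schedule, but it can pass through many. We determine the largest possible number of reachable states up to a factor polynomial in $n$. It is

$$
n^{-\log_2\ln n+O(1)}\sum_{k=0}^{n}\binom nk (k+1)^{n-k}.
$$

The maximum is known to equal the Bell number $B(n+1)$ for $n\le4$. Asymptotically it is larger by a factor $\exp((1+o(1))\,n\ln\ln n/\ln n)$. At the other extreme we consider doubly prime instances, whose executions do not split as direct sums. Their least number of states is exactly $3\cdot2^{n-1}-1$, and their proposal totals fill the interval $[2n-1,\,n^2-n+1]$. These results settle two problems of Ishida and answer a third asymptotically.

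## 1. Introduction

Deferred acceptance leaves open which unheld proposer moves next. The choice does not affect the outcome, but it does affect the route, and a decentralised market may be found in any state that some route visits. We ask how many such states there can be. Throughout, an instance has $n$ agents on each side and strict complete preferences.

Write $N(I)$ for the number of reachable states of an instance $I$, and $N_{\max}(n)$ for its maximum at size $n$. Put

$$
U_n=\sum_{k=0}^n\binom nk(k+1)^{n-k},\qquad \Lambda=\log_2\ln n .
$$

The number $U_n$ counts the idempotent partial maps of an $n$-element set. Our main result (Theorem 13) is

$$
N_{\max}(n)=U_n\,n^{-\Lambda+O(1)} .
$$

The two factors have different origins. The sum comes from an encoding: a state is determined by the set of held proposers and the number of proposals made by each of the others (Lemma 1). Not every code can be used, because an unheld proposer cannot have passed a receiver who would accept it.

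The second factor measures this obstruction. Whatever the preferences, for nearly every held set of the dominant size, an unheld proposer loses on average at least $\Lambda-O(1)$ of its possible positions. The proof runs the algorithm from the receivers' side on a random set of proposers. Apart from a controlled number of exceptions, one more possible visitor can do little better than square the probability that a proposer is overlooked. About $\Lambda$ squarings are needed to make that probability polynomially small. A layered random market achieves this rate of squaring, and so attains the bound.

The minimum is easier and can be found exactly. Without restrictions it is $2^n$. For instances whose execution does not factor it is $3\cdot2^{n-1}-1$, and every minimiser makes $2n-1$ proposals (Theorem 15). Such instances also realise every proposal total that the known bounds allow (Theorem 16).

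*Relation to Ishida's paper.* The questions come from Ishida [1], who studies the reachable states as an antimatroid and factors it. That paper gives the upper bound $(n+1/n)^n$, reports the maxima $2,5,15,52$ at sizes one to four, and finds $232$ states at size five, where the Bell pattern would give $203$. Its Problem B asks for the maximum in general. Theorem 13 answers this up to a polynomial factor, but does not give exact values. For doubly prime instances, [1] proves $N\ge2^n+n-1$. Theorems 15 and 16 settle its Problems A and C.

*Related work.* The algorithm is due to Gale and Shapley [2], and the formulation through reachable states is that of [1,3]. The corresponding extremal question for stable matchings was posed by Knuth [4]. There the maximum is simply exponential [5,6], whereas here it is $((1+o(1))\,n/(e\ln n))^n$.

Several ideas in the proofs have earlier sources. Lemma 1 is a case of the fact that a closed set of a convex geometry is determined by its extreme points [7]. Lemmas 2 and 6 adapt the optimality argument of [2]. Stopping the algorithm after a limited number of rounds is analysed in [8], and its insensitivity to a single change underlies [9]. The analogy between deferred acceptance and hashing is in [4]. Geometrically shrinking levels and repeated squaring of a failure probability are familiar from hashing and balanced allocation [10,11,12].

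*Status of the statements.* Following [1], we use the tag PROVED for a statement with a full proof. Nothing here depends on a computer search. Implied constants are absolute, and Sections 3 and 4 assume that $n$ is sufficiently large. The constants are large and have not been optimised.

*Organisation.* Section 2 encodes the states. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 combines them and explains the Bell numbers. Section 6 treats the minimum and the proposal totals, and Section 7 lists what remains open.

## 2. Preliminaries: states and their held sets

### Model

Let $P$ be the proposers and $R$ the receivers. A state is a pointer vector $q$, where $q(p)$ is the number of proposals that $p$ has made. Each receiver holds the best proposer who has approached it. Any unheld proposer may make its next proposal. It always has one left, because the receivers it has approached hold distinct other proposers. All states below are reachable from $q=0$.

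The *held set* of a state is the set $H$ of held proposers. The receivers approached so far form a set $S$, and the state matches $H$ onto $S$.

A set of proposals is *feasible* if it is the set made at some state. Feasible sets are closed under union [1, Theorem 4]. Every schedule ends at the largest feasible set, whose size is denoted $Q^*$.

An instance is *doubly prime* if these $Q^*$ proposals cannot be split into two non-empty parts so that the feasible sets are exactly the unions of a feasible subset of each part. This is the behavioural primeness of [1]. It is shown there to imply primeness of the preference lists as well, which explains the name.

### Lemma 1 (the held set and the other pointers determine the state) [PROVED]

*Two states with the same held set $H$ and the same pointers outside $H$ are equal. Consequently at most*

$$
u_k=\binom nk(k+1)^{n-k}
$$

*states have $|H|=k$, and $N(I)\le U_n$.*

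**Proof.** Let $q,q'$ be two such states, and suppose $q'\not\le q$. In a schedule leading to $q'$, take the first proposal that has not been made at $q$, and let $p$ be its proposer. Just before it, all $q(p)$ earlier proposals of $p$ stand rejected. The proposals responsible have also been made at $q$, so $p\notin H$. But $q'(p)>q(p)$, a contradiction. By symmetry $q=q'$.

A proposer outside $H$ has approached only receivers in $S$, so its pointer lies in $\{0,\dots,k\}$. QED

### Lemma 2 (many states from one stable matching) [PROVED]

*Suppose a set $S$ of $k$ receivers fills the first $k$ places of every proposer's list. Let $\mu$ match a set $H\subseteq P$ onto $S$, with no blocking pair in $H\times S$. For $p\notin H$, let $L_p$ count the receivers of $S$ that $p$ ranks no higher than some receiver of $S$ who prefers $p$ to its partner. Then at least*

$$
\prod_{p\notin H}(k+1-L_p)
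$$

*states have held set $H$.*

**Proof.** Choose $a_p\in\{0,\dots,k-L_p\}$ for each $p\notin H$. Run the algorithm as long as possible while allowing each such $p$ at most $a_p$ proposals.

No member of $H$ is rejected by its $\mu$-partner. To see this, consider the first rejection of this kind, made by $r$ in favour of $p'$. The choice of the limits excludes $p'\notin H$. If $p'\in H$, then $p'$ has not yet passed $\mu(p')$, so $(p',r)$ blocks $\mu$.

Hence all proposals stay inside $S$. At the end every member of $H$ is held, and these proposers fill $S$. Each $p\notin H$ is therefore unheld and has made exactly $a_p$ proposals. Different choices give different states. QED

### Lemma 3 (a common last choice forces primality) [PROVED]

*If all proposers rank the same receiver last, the instance is doubly prime.*

**Proof.** A proposal to that receiver can be made only when every other receiver holds someone, and it ends the run. So it belongs to no feasible set except the largest. In a splitting, the part containing it would be a smaller feasible set. QED

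Put $\rho_k=(n-k)/(k+1)$, and call $k$ *central* if

$$
\ln n-4\ln\ln n\le\rho_k\le\ln n .
$$

For central $k$ we have $k\sim n/\ln n$.

### Lemma 4 (only central terms matter) [PROVED]

*For large $n$, the largest $u_k$ has central index, and the non-central terms sum to at most $e^{-\sqrt n}U_n$.*

**Proof.** The ratio

$$
\frac{u_{k+1}}{u_k}=\frac{\rho_k}{k+2}\Bigl(1+\frac1{k+1}\Bigr)^{n-k}
$$

decreases with $k$. When $\rho_k=\Theta(\ln n)$ it equals $(1+o(1))\rho_k^2e^{\rho_k}/n$. It is therefore at least $2$ for $\rho_k\ge\ln n-\ln\ln n$, and at most $1/2$ for $\rho_k\le\ln n-3\ln\ln n$.

Since $k+1=(n+1)/(\rho_k+1)$, each of these two ranges contains more than $n/\ln^2n$ central indices. Every non-central term is thus at most $2^{-n/\ln^2n}U_n$. QED

### Two probabilistic tools

Let $H$ contain each element of $P$ independently. We use the following published inequalities.

**Harris's inequality [13].** If $f$ and $g$ are both increasing or both decreasing functions of $H$, then $\mathbb E fg\ge\mathbb Ef\,\mathbb Eg$.

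**Concentration [14, Theorem 6.7, applied to $-f$].** If $\sum_p(f(H)-f(H\triangle\{p\}))^2\le v$ for every $H$, then for $a>0$

$$
\Pr(f<\mathbb Ef-a)\le e^{-a^2/(2v)}. \tag{1}
$$

## 3. The run in reverse, and the upper bound

Fix an instance and a central $k$. Put

$$
d=\lceil\Lambda\rceil,\qquad T=\lceil n^{1/4}\rceil,\qquad\theta=k/n,
$$

and fix a set $K$ of $k-d$ receivers.

For any $H\subseteq P$, we let the receivers in $K$ do the proposing for $T$ rounds, with everyone outside $H$ refusing all offers. To distinguish these offers from the proposals of the original algorithm, we call them *visits*.

Formally, a pair $(r,p)$ in a set $X\subseteq K\times P$ is *refused* if $p\notin H$, or if $X$ contains a pair $(r',p)$ such that $p$ prefers $r'$ to $r$. Let $X_0=\varnothing$. Let $X_{t+1}$ consist of the first pair on each list of a receiver in $K$, together with the successor on its receiver's list, if there is one, of every refused pair of $X_t$.

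Write $X=X_T$, and say that $r$ *visits* $p$ if $(r,p)\in X$. The *loss* $L_p=L_p(H)$ is the number of receivers in $K$ that $p$ ranks no higher than some visitor of $p$. Thus $L_p=0$ means that $p$ is unvisited.

### Lemma 5 (dependence on the held set) [PROVED]

*(a) The set $X_t$ increases with $t$ and decreases with $H$.*

*(b) Adding one element to $H$, or deleting one, changes $X$ in at most $T$ pairs.*

*(c) At most $\bigl||H|-k\bigr|+d+|X|/T$ members of $H$ are unvisited.*

**Proof.** The set of refused pairs increases with the set of visits and decreases with $H$. Part (a) follows by induction.

Let $y_t$ count the members of $H$ visited in $X_t$. Exactly $|X_t|-y_t$ pairs of $X_t$ are refused. Use primes for the run with $H'=H\cup\{p\}$. Its refused pairs form a subset of those for $H$, and $y'_t\le y_t+1$. Hence

$$
|X_{t+1}\setminus X'_{t+1}|\le(|X_t|-y_t)-(|X'_t|-y'_t)\le|X_t\setminus X'_t|+1,
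$$

which gives (b).

For (c), we may assume that some proposer is unvisited. No receiver has then reached the end of its list, so $|X_{t+1}|=|K|+|X_t|-y_t$ for $t<T$. Summing gives $|X|\ge T(|K|-y_T)$. The number of unvisited members of $H$ is $|H|-y_T$, and the bound follows. QED

### Lemma 6 (visits restrict pointers) [PROVED]

*Consider a state with held set $H$ of size $k$, at which every receiver in $K$ has been approached. Then $q(p)\le k-L_p(H)$ for every $p\notin H$.*

**Proof.** Let $\mu$ be the matching of the state. We claim that no pair $(r,\mu(r))$ is refused in the reverse run. Otherwise take the least $t$ for which such a pair is refused in $X_t$, and write $p=\mu(r)$. There is a pair $(r',p)\in X_t$ such that $p$ prefers $r'$ to $r$. In the given state $p$ has been rejected by $r'$, so $r'$ prefers $\mu(r')$ to $p$. Then $(r',\mu(r'))$ was already refused in $X_{t-1}$, a contradiction.

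It follows that any visitor $r$ of a proposer $p\notin H$ prefers $p$ to $\mu(r)$. So $p$ has approached neither $r$ nor anyone it ranks below $r$. This excludes $L_p$ of the $k$ receivers in $S$. QED

For the rest of this section, $H$ contains each proposer independently with probability $\theta$. For an event $E$, put

$$
\|E\|=\min\{\ln n,\,-\ln\Pr(E)\}.
$$

For increasing events, Harris's inequality gives $\|E\cap E'\|\le\|E\|+\|E'\|$. Define

$$
w(r,p)=\|r\text{ does not visit }p\|,\qquad
s(r,p)=\|p\text{ has no visitor that it prefers to }r\|.
$$

Both events are increasing, by Lemma 5(a).

The next lemma is the heart of the upper bound. A receiver that is almost certain to get far down its list cannot have passed many proposers who had a good chance of keeping it. So $w$ is seldom much larger than $s$.

### Lemma 7 (few pairs are exceptional) [PROVED]

*Let $\lambda\ge1$. Call $(r,p)\in K\times P$ $\lambda$-exceptional if*

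$$
w(r,p)>\sigma+7\sqrt\sigma,\qquad\text{where }\sigma=s(r,p)+\lambda .
$$

*There are at most $6e^{-\lambda}n+k\sqrt{\ln n}$ such pairs.*

**Proof.** For an exceptional pair put $j=\lfloor\sqrt{w(r,p)}\rfloor$, so that $1\le j\le\sqrt{\ln n}$. Then $\sigma\le j^2-j$. Indeed, otherwise $j<\sqrt\sigma+1$, and

$$
w(r,p)<(j+1)^2<\sigma+3j+1<\sigma+3\sqrt\sigma+4\le\sigma+7\sqrt\sigma .
$$

Fix $r$ and $j$, and consider the proposers forming an exceptional pair with $r$ for this value of $j$. If there are any, let $p^*$ be the last of them on the list of $r$, and let $G$ be the set of the others. The event $E$ that $r$ does not visit $p^*$ has probability at most $e^{-j^2}$.

If $p\in G$ belongs to $H$ and has no visitor that it prefers to $r$, then $r$ never passes $p$, so $E$ occurs. By Harris's inequality, these two conditions on $p$ hold together with probability at least $\theta e^{-j^2+j+\lambda}$. With $Z=|H\cap G|$ and $\nu=\theta|G|$, summing over $G$ gives

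$$
\mathbb E[Z\mathbf 1_E]\ge\nu e^{-j^2+j+\lambda}.
$$

On the other hand, $\mathbb Ee^Z\le e^{2\nu}$, and $Z\le a+e^{Z-a}$ for every $a$. Taking $a=2\nu+j^2$ gives

$$
\mathbb E[Z\mathbf 1_E]\le a\Pr(E)+e^{-a}\,\mathbb Ee^Z\le(2\nu+j^2+1)e^{-j^2}.
$$

Since $e^{j+\lambda}\ge4$, the two estimates imply $\nu\le2(j^2+1)e^{-j-\lambda}$.

Now $\sum_{j\ge1}2(j^2+1)e^{-j}<6$. Allowing for $p^*$ at each $j$, the receiver $r$ belongs to at most $6e^{-\lambda}/\theta+\sqrt{\ln n}$ exceptional pairs. There are at most $k=\theta n$ receivers in $K$. QED

### Proposition 8 (the unavoidable loss) [PROVED]

*There is an absolute constant $C$ such that, with probability at least $1-\exp(-n^{1/10})$,*

$$
\sum_{p\notin H}L_p\ge(n-k)(\Lambda-C).
$$

**Proof.** We distinguish two cases according to the expected number of visits.

*Case 1: $\mathbb E|X|\ge n^{6/5}$.* Let $v_p\le L_p$ be the number of visitors of $p$, and put $Y=\sum_{p\notin H}v_p$. Harris's inequality gives

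$$
\mathbb EY\ge(1-\theta)\,\mathbb E|X|\ge n^{6/5}/2.
$$

By Lemma 5(b), changing the membership of $p$ changes $Y$ by at most $T+v_p$. As $v_p\le n$ and $\sum_pv_p\le nT$, we have $\sum_p(T+v_p)^2=O(n^{9/4})$. By (1), $Y\ge n^{6/5}/4$ except with probability $\exp(-\Omega(n^{3/20}))$. This is more than is required.

*Case 2: $\mathbb E|X|<n^{6/5}$.* Harris's inequality and Lemma 5(c) give

$$
\theta\sum_p\Pr(L_p=0)\le\sum_p\Pr(p\in H,\ L_p=0)\le\sqrt n+d+n^{19/20}.
$$

So all but $O(n^{0.99})$ proposers satisfy

$$
\|L_p=0\|\ge\frac{\ln n}{30}=\frac{2^\Lambda}{30}. \tag{2}
$$

Fix an integer $i$ with $0\le i\le\Lambda-12$, and put $\lambda_i=2^{\Lambda-i}/3000\ge1$. Let $p$ satisfy (2) and belong to no $\lambda_i$-exceptional pair. List $K$ as $r_1,r_2,\dots$, starting from the receiver that $p$ likes least, and put

$$
\sigma_t=\|L_p\le t\|+\lambda_i .
$$

For $t\ge1$ we have $\sigma_t=s(r_t,p)+\lambda_i$. Also, $L_p\le t-1$ holds exactly when $L_p\le t$ and $r_t$ does not visit $p$. Therefore

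$$
\sigma_{t-1}\le\sigma_t+w(r_t,p)\le2\sigma_t+7\sqrt{\sigma_t}.
$$

Taking square roots, and using $6+7/(2\sqrt2)<6\sqrt2$, we get

$$
\sqrt{\sigma_{t-1}}+6\le\sqrt2\,(\sqrt{\sigma_t}+6).
$$

Since $\sigma_i\ge1$, iteration gives $\sigma_0\le49\cdot2^i\sigma_i$. By (2), $\sigma_i\ge2^{\Lambda-i}/1470\ge2\lambda_i$. Hence $\Pr(L_p\le i)\le e^{-\lambda_i}$.

Lemma 7 bounds the number of proposers in exceptional pairs, so

$$
\frac1n\sum_p\Pr(L_p\le i)\le7e^{-\lambda_i}+O\bigl((\ln n)^{-1/2}\bigr).
$$

The numbers $\lambda_i$ are at least $1$ and double when $i$ decreases by one. The right-hand sides therefore have bounded sum over $0\le i\le\Lambda-12$. As $\mathbb E\min(L_p,d)=\sum_{i<d}\Pr(L_p>i)$, we obtain

$$
\sum_p\mathbb E\min(L_p,d)\ge n(\Lambda-O(1)).
$$

Put $Y'=\sum_{p\notin H}\min(L_p,d)$. Harris's inequality gives $\mathbb EY'\ge(n-k)(\Lambda-O(1))$. Changing one membership changes $Y'$ by at most $(T+1)d$. By (1), $Y'\ge\mathbb EY'-n$ except with probability $\exp(-n^{1/2-o(1)})$. Since $n\le2(n-k)$, the claim follows. QED

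### Theorem 9 (upper bound) [PROVED]

*Every instance of size $n$ with strict complete preferences satisfies $N(I)\le U_n\,n^{-\Lambda+O(1)}$.*

**Proof.** Fix a central $k$ and count the states with $|H|=k$. By Lemma 1, the number in which every pointer outside $H$ is less than $k-d$ is at most

$$
\binom nk(k-d)^{n-k}\le u_ke^{-\rho_k\Lambda}.
$$

In any other state, some proposer has approached its first $k-d$ choices. Take this set as $K$. There are at most $n$ possibilities for it. For fixed $K$ and $H$, Lemmas 1 and 6 bound the number of states by

$$
\prod_{p\notin H}(k+1-L_p)\le(k+1)^{n-k}\exp\Bigl(-\frac1{k+1}\sum_{p\notin H}L_p\Bigr).
$$

The random set of Proposition 8 has size $k$ with probability at least $1/(n+1)$. So the conclusion of that proposition fails for at most a fraction $(n+1)\exp(-n^{1/10})$ of the $k$-element sets. The states of this second kind number at most

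$$
n\,u_k\Bigl(e^{-\rho_k(\Lambda-C)}+(n+1)e^{-n^{1/10}}\Bigr).
$$

Because $k$ is central, both counts are at most $u_kn^{-\Lambda+O(1)}$. Sum over central $k$, and use Lemmas 1 and 4 for the other values. QED

## 4. A market that attains the bound

Let $k$ maximise $u_k$, and fix a set $S$ of $k$ receivers. We construct a random bipartite graph between $P$ and $S$, and derive the preferences from it. The aim is to match a given set $H$ stably onto $S$ with average loss $\Lambda+O(1)$, and then apply Lemma 2.

The proposers are divided into levels. At each level, a number of receivers per proposer that is bounded on average suffices to match most of $H$. Then $d=\lceil\Lambda\rceil$ sweeps match the rest. The sweeps need surplus receivers, and the surplus is used at the next level.

### Levels and generations

Put $\ell=\lceil2\Lambda\rceil$, $h_i=2^{-i}k$ and $m=10^{10}$. Split $P$ into *levels* $P_1,\dots,P_{\ell+1}$, with $|P_i|=\lfloor2^{-i}n\rfloor$ for $i\le\ell$. Then

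$$
|P_{\ell+1}|=O(n/\ln^2n),\qquad h_\ell=\Theta(n/\ln^3n).
$$

Split $S$ into *generations* $1,\dots,\ell+1$ so that, for $1\le i\le\ell$, the first $i$ generations contain $\lfloor k-0.9h_i\rfloor$ receivers in all. Write $g(r)$ for the generation of $r$. For every $g$, at most $2h_g$ receivers have generation $g$ or later.

In generation $i\le\ell$, designate $\lceil2^{-j}h_i/10\rceil$ receivers as *sweepers of class $j$*, for each $j=1,\dots,d$. There are $(0.1+o(1))h_i$ sweepers in all. The other receivers of the generation are *ordinary*.

Fix a total order of *seniority* on $S$. Earlier generations come first. Within a generation, the ordinary receivers come first, followed by the sweepers in order of class.

### Edges and preferences

All the following random choices are independent.

1. At level $i\le\ell$ there are $\lceil h_i/m\rceil$ boxes. Each proposer in $P_i$, each ordinary receiver of generation $i$, and each receiver of an earlier generation chooses a box uniformly. A proposer and a receiver in the same box are joined.
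2. For $i\le\ell$ and each class $j$, every proposer in $P_i$ is joined to one uniformly chosen sweeper of generation $i$ and class $j$.
3. Let $b=\lceil0.9h_\ell\rceil$ be the size of the last generation, and put $\pi_j=\min\{1,3(\ln n)/j\}$. For $j\le b$, the $j$-th most junior receiver is joined to each proposer in $P_{\ell+1}$ with probability $\pi_j$. Every older receiver is joined to each such proposer with probability $\pi_b$.

A receiver in $S$ ranks its neighbours first, in increasing order of level. A proposer ranks $S$ first. Within $S$, it puts its non-neighbours first and then its neighbours, from most senior to least. All proposers rank the same receiver of $R\setminus S$ last. The remaining comparisons are made in a fixed arbitrary order. By Lemma 3, the instance is doubly prime.

### Matching a given set

Call a $k$-element set $H\subseteq P$ *regular* if $\bigl||H\cap P_i|-h_i\bigr|\le n^{2/3}$ for every $i\le\ell$. By Chebyshev's inequality, at least half of the $k$-element sets are regular. Fix one. In this section, probabilities refer only to the random graph.

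Process the levels in order. At level $i$, the unmatched receivers take turns by seniority. Each takes its favourite free neighbour in $H\cap P_i$, if it has one. For $p\in P_i$, let $\bar L_p$ count the neighbours of $p$ that are no more senior than some neighbour of $p$ still unmatched when level $i$ begins.

Suppose that all of $S$ becomes matched. If $r$ prefers $p$ to its partner, then $r$ is a neighbour of $p$ and was unmatched when the level of $p$ began. If $p\in H$, a more senior receiver must have taken $p$, and $p$ prefers that receiver to $r$. So the matching has no blocking pair in $H\times S$. If $p\notin H$, the same observation shows that the loss in Lemma 2 satisfies $L_p\le\bar L_p$.

A *survivor at level $i$* is a receiver of generation less than $i$ that is unmatched when the level begins. Give it weight $2^{i-g(r)}$, and let $\Phi_i$ be the total weight. Thus $\Phi_1=0$.

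### Lemma 10 (one level) [PROVED]

*Let $i\le\ell$. Condition on any outcome of the earlier levels in which all their members of $H$ are matched and $\Phi_i\le h_i$. With probability at least $1/2$, all of the following hold:*

*(a) every member of $H\cap P_i$ is matched;*

*(b) $\Phi_{i+1}\le h_{i+1}$;*

*(c) $\sum_{p\in P_i}\bar L_p\le(d+50m^2)|P_i|$.*

**Proof.** For $i\ge2$, the generation sizes and the regularity of $H$ give $(0.2+o(1))h_i$ survivors and $(0.8+o(1))h_i$ ordinary receivers of generation $i$. For $i=1$ there are no survivors and $(1+o(1))h_1$ ordinary receivers. In both cases the boxes contain $(1+o(1))h_i$ unmatched receivers.

(a) In a given box, let $x$ count the members of $H$ and $y$ the unmatched receivers. These are independent binomial variables with means $(1+o(1))m$. The number of members of $H$ that the box leaves for the sweepers is $\max(x-y,0)$. Its expectation is at most $(\mathbb E(x-y)^2)^{1/2}\le2\sqrt m$. By Markov's inequality, the total number $z_0$ left satisfies

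$$
z_0\le30h_i/\sqrt m
$$

except with probability $1/10$.

Let $z_j$ be the number still free after the sweepers of class $j$ have acted. It is at most the number of pairs, among the previous $z_{j-1}$ free proposers, that chose the same sweeper of this class. Its conditional expectation is therefore at most $5\cdot2^jz_{j-1}^2/h_i$. Except with probability $2^{-j}/10$,

$$
z_j\le50\cdot4^jz_{j-1}^2/h_i .
$$

Suppose all these inequalities hold, and put $\xi_j=800\cdot4^jz_j/h_i$. Then $\xi_0\le0.24<1/e$ and $\xi_j\le\xi_{j-1}^2$. Hence $\xi_d\le e^{-2^d}\le1/n$, which forces $z_d=0$. The total failure probability for (a) is at most $1/5$.

(b) A survivor remains unmatched only if its box contains at least as many other survivors as members of $H$. The number of members of $H$ in its box, minus the number of other survivors there, has mean at least $m/2$ and variance at most $2m$. By Chebyshev's inequality, the survivor remains unmatched with probability at most $8/m$.

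Except with probability $1/10$, the survivors that remain unmatched therefore have total weight at most $80h_i/m\le h_i/10$. Their weights double at the next level. If (a) holds, only $(0.1+o(1))h_i$ receivers of the first $i$ generations remain unmatched. Those of generation $i$ receive weight $2$. Thus

$$
\Phi_{i+1}\le(0.4+o(1))h_i\le h_{i+1}.
$$

(c) Fix $p\in P_i$. Its sweepers contribute $d$ to $\bar L_p$. The ordinary receivers of generation $i$ contribute at most $2m$ in expectation. Any other receiver counted by $\bar L_p$ lies in the box of $p$ and has generation at least $g(r)$, for some survivor $r$ in that box. The expected number of these is at most

$$
\sum_{r\text{ survivor}}\frac m{h_i}\Bigl(1+2h_{g(r)}\frac m{h_i}\Bigr)\le\frac{3m^2\Phi_i}{h_i}\le3m^2 .
$$

So the non-negative variable $\bar L_p-d$ has expectation at most $5m^2$. By Markov's inequality, (c) fails with probability at most $1/10$.

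The failure probabilities sum to at most $2/5$. QED

### Lemma 11 (the last level) [PROVED]

*Condition on any outcome of the first $\ell$ levels in which all their members of $H$ are matched and $\Phi_{\ell+1}\le h_{\ell+1}$. With probability at least $1/2$, all of $S$ becomes matched and $\sum_{p\in P_{\ell+1}}\bar L_p=O(n)$.*

**Proof.** The free members of $H$ and the unmatched receivers are equal in number. As long as no receiver has failed, each survivor finds at least $b$ members of $H$ free at its turn. For $j\le b$, the $j$-th most junior receiver finds exactly $j$. A receiver's edges to the last level are independent of the earlier turns, so it fails with probability at most $n^{-3}$. Hence all receivers are matched with probability $1-o(1)$.

For $p\in P_{\ell+1}$, counting as in Lemma 10(c) gives

$$
\mathbb E\bar L_p\le\sum_{j\le b}\pi_j+\sum_{r\text{ survivor}}\pi_b\bigl(1+2h_{g(r)}\pi_b\bigr).
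$$

The first sum is $O(\ln^2n)$. So is the second, because $\pi_b=O((\ln n)/h_{\ell+1})$ and $\Phi_{\ell+1}\le h_{\ell+1}$. Since $|P_{\ell+1}|=O(n/\ln^2n)$, Markov's inequality completes the proof. QED

### Theorem 12 (lower bound) [PROVED]

*For every sufficiently large $n$, some doubly prime instance of size $n$ with strict complete preferences has $N(I)\ge U_n\,n^{-\Lambda-O(1)}$.*

**Proof.** For a fixed regular $H$, the conclusions of Lemmas 10 and 11 hold at every level with probability at least $2^{-\ell-1}$.

Apart from at most $d$ sweepers, the degree of a proposer is a sum of independent indicators with mean $O(\ln^3n)$. By the Chernoff bound, all these degrees are at most $\sqrt n$ except with probability $e^{-\sqrt n}$.

So with probability at least $2^{-\ell-2}\ge1/(8\ln^2n)$, the set $H$ is matched stably onto $S$, and the losses of Lemma 2 satisfy

$$
\sum_{p\notin H}L_p\le n(\Lambda+O(1)),\qquad\max_{p\notin H}L_p\le\sqrt n .
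$$

On this event, the number of states with held set $H$ is at least

$$
(k+1)^{n-k}\exp\Bigl(-\frac{n(\Lambda+O(1))}{k+1-\sqrt n}\Bigr)\ge(k+1)^{n-k}\,n^{-\Lambda-O(1)} .
$$

Here we used $\ln(1-x)\ge-x/(1-x)$, and $n/(k+1-\sqrt n)\le\ln n+2$ for central $k$.

Summing over regular $H$ gives $\mathbb EN(I)\ge u_kn^{-\Lambda-O(1)}$. Since $u_k\ge U_n/(n+1)$, some outcome of the construction has the required number of states. QED

## 5. The maximum, and why the Bell numbers appear

### Theorem 13 (the maximum number of reachable states) [PROVED]

*Over instances with $n$ agents on each side and strict complete preferences, as $n\to\infty$,*

$$
N_{\max}(n)=n^{-\log_2\ln n+O(1)}\sum_{k=0}^n\binom nk(k+1)^{n-k}.
$$

*The same formula holds for the maximum over doubly prime instances.*

**Proof.** Combine Theorems 9 and 12. QED

**Corollary 13.1 (growth rate).** [PROVED] *We have*

$$
\frac{\ln N_{\max}(n)}n=\ln n-\ln\ln n-1+\frac{2\ln\ln n}{\ln n}+O\Bigl(\frac1{\ln n}\Bigr),
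$$

*and consequently $N_{\max}(n)/B(n+1)=\exp((1+o(1))\,n\ln\ln n/\ln n)$.*

**Proof.** Take the largest term $u_k$, and put $x=n/k=\ln n+O(\ln\ln n)$. Then

$$
\frac{\ln u_k}n=\ln n-\Bigl(\ln x+\frac{\ln n}x\Bigr)+\frac{2\ln x}x+O\Bigl(\frac1x\Bigr).
$$

The bracket equals $\ln\ln n+1+O((\ln\ln n/\ln n)^2)$. With Theorem 13, this gives the first claim. The expansion of $n^{-1}\ln B(n+1)$ is the same except that the coefficient $2$ is replaced by $1$ [15, Chapter 6]. QED

The Bell numbers are the state counts of the most homogeneous instances.

### Proposition 14 (identical lists) [PROVED]

*If all proposers share one list and all receivers share one list, then $N(I)=B(n+1)$.*

**Proof.** Number the proposers $1,\dots,n$ from best to worst. In a state with $|H|=k$, the approached receivers are the first $k$. The $j$-th of them holds the $j$-th best member of $H$, since it has rejected the holders of all later ones. The pointer of $p\notin H$ is therefore at most the number of members of $H$ better than $p$. By Lemma 2, all such choices of pointers occur. Lemma 1 now gives

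$$
N(I)=\sum_{H\subseteq P}\ \prod_{p\notin H}\bigl(1+|\{h\in H:h<p\}|\bigr).
$$

The summand counts the partitions of $\{0,1,\dots,n\}$ whose set of block minima is $H\cup\{0\}$. QED

## 6. The smallest prime executions

### Theorem 15 (the exact minimum) [PROVED]

*The least number of reachable states of a doubly prime instance of size $n$ with strict complete preferences is $3\cdot2^{n-1}-1$. Every doubly prime instance attaining it has $Q^*=2n-1$.*

**Proof.** Put $f(a)=3\cdot2^{a-1}-1$. For $a,b\ge1$,

$$
f(a)f(b)+1-f(a+b)=3(2^{a-1}-1)(2^{b-1}-1)\ge0. \tag{3}
$$

For $A\subseteq P$, let $N(A)$ count the states in which only members of $A$ have proposed. Any run restricted to $A$ ends with all of $A$ held. By Lemma 1 it always ends at the same feasible set $F_A$, which approaches exactly $|A|$ receivers.

Let $A$ and $B$ be disjoint. Closure under union gives $N(A)N(B)$ feasible subsets of $F_A\cup F_B$. Suppose $F_A$ and $F_B$ approach a common receiver. Then some member of $A\cup B$ is unheld at their union. The run continues to $F_{A\cup B}$ through $t\ge1$ further proposals, each producing a new state. Hence

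$$
N(A\cup B)\ge N(A)N(B)+t. \tag{4}
$$

Start with the partition of $P$ into singletons, each of which has $2=f(1)$ states. Merge two classes whenever their runs approach a common receiver. By (3) and (4), every class satisfies $N(A)\ge f(|A|)$.

When no merger is possible, the union of the sets $F_A$ has every proposer held, so it contains all $Q^*$ proposals. Different classes approach disjoint sets of receivers and therefore run independently. Double primality leaves only one class, and $N(I)\ge f(n)$.

If equality holds, then $t=1$ at each of the $n-1$ mergers, since a strict inequality would persist. Thus $Q^*=n+(n-1)$.

For attainment, let all proposers rank $r_n$ last. For $i<n$, let $p_i$ and $r_i$ rank each other first. The instance is doubly prime by Lemma 3. Each $p_i$ with $i<n$ makes one proposal. The pointer of $p_n$ can equal $j\ge1$ exactly when the first $j-1$ receivers on its list have been approached by their favourites. So

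$$
N(I)=2^{n-1}+\sum_{j=1}^n2^{n-j}=3\cdot2^{n-1}-1 .
$$

QED

### Theorem 16 (the proposal totals form an interval) [PROVED]

*The proposal totals of doubly prime instances of size $n$ with strict complete preferences are exactly the integers from $2n-1$ to $n^2-n+1$.*

**Proof.** The mergers in the preceding proof give $Q^*\ge2n-1$, as was also shown in [1, Proposition 21.4]. The last receiver to be approached gets only one proposal, which gives the classical bound $Q^*\le n(n-1)+1$.

Choose $j_1,\dots,j_{n-1}\in\{1,\dots,n-1\}$. Let all proposers rank $r_n$ last, so that the instance is doubly prime. For $i<n$, let $p_i$ rank $r_i$ in place $j_i$, and let $r_i$ rank $p_i$ first and $p_n$ second.

No $p_i$ with $i<n$ passes $r_i$, so it is $p_n$ who ends with $r_n$. Every other $r_i$ has then rejected $p_n$, and must hold $p_i$. Hence $Q^*=n+\sum_{i<n}j_i$, which takes every value in the interval. QED

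## 7. Open problems

**A. What is the polynomial factor?** By Theorem 13, the quantity $\log_n(U_n/N_{\max}(n))-\log_2\ln n$ is bounded. Does it converge? The exact value of $N_{\max}(n)$ remains unknown for $n\ge5$.

**B. Is there a natural extremal family?** The instances of Section 4 are random and use very large constants. An explicit family within a polynomial factor of the maximum might also indicate what the maximisers look like at small sizes.

**C. How large is a typical state space?** For uniformly random preferences, does $n^{-1}\ln N(I)$ converge in probability, and to what limit?
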